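\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newcommand{\W}{\mathcal W}
\newcommand{\PV}{\mathcal P\!\!}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\saw}{saw}

\title{Random matrices with strong level confinement:\\
a short proof of local and global universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unitary ensembles with an even confinement potential $V$ are studied under the assumption that $T=1+xV''/V'$ stays above a constant greater than one and is increasing up to a constant factor. We give a short self-contained proof of the formula of Freilikher, Kanzieper and Yurkevich for the two-point kernel. The formula holds at all separations in the bulk of the spectrum, with a power-law error. The level density, the sine kernel and the universal smoothed correlator follow. The proof combines one exact identity with one explicit trial polynomial and needs no asymptotic analysis of the spectral edges. It covers all Freud-type and Erd\H os-type potentials; for the latter, when $T(0+)\le1$, the mean-field density is regularized in a shrinking neighborhood of the origin. The bulk of the associated ensembles with a hard edge is also treated.
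\end{abstract}

\section{Introduction}

Random-matrix theory replaces the Hamiltonian of a complex system by an $n\times n$ matrix drawn from an invariant ensemble \cite{Mehta}. When time-reversal symmetry is broken, the eigenvalues have the joint density
\begin{equation}
Z^{-1}\prod_{i<j}(x_i-x_j)^2\prod_i e^{-2V(x_i)} .
\end{equation}
Physics does not single out the confinement potential $V$, so one asks which predictions are independent of it. Let $P_j(x)=\kappa_jx^j+\cdots$, $\kappa_j>0$, be the polynomials orthonormal with weight $e^{-2V}$, and let $\psi_j=P_je^{-V}$ be the wave functions. Every correlation function is a determinant built from the kernel
\begin{equation}\label{CD}
K_n(x,y)=\sum_{j<n}\psi_j(x)\psi_j(y)
=\frac{\kappa_{n-1}}{\kappa_n}\,
\frac{\psi_n(x)\psi_{n-1}(y)-\psi_{n-1}(x)\psi_n(y)}{x-y}.
\end{equation}

Freilikher, Kanzieper and Yurkevich \cite{FKY}, extending work of Br\'ezin and Zee \cite{BZ}, found the large-$n$ form of $K_n$ at all separations. They allowed potentials of polynomial growth (Freud type) and of faster growth (Erd\H os type). They concluded that local correlations are described by the sine kernel, and that smoothed correlations depend on $V$ only through the band edge. Their input was a deep asymptotic theorem of Lubinsky \cite{Lub93}. As quoted there, it holds in mean square, and further estimates are needed to use it pointwise or on the scale of the level spacing.

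Rigorous treatments have followed three lines. The first approximates the weight by the reciprocal of a polynomial and applies the Bernstein--Szeg\H o formulas. It is developed in Refs.~\cite{Totik,LL01} and remains in use \cite{DY}; see also Rakhmanov \cite{Rak93} and the survey \cite{Lub00}. The results closest to ours belong to this line. Levin and Lubinsky reach pointwise asymptotics in Chapter 15 of their monograph \cite{LL01}, and deduce the sine kernel in Ref.~\cite{LL09}. The second line is the Riemann--Hilbert method \cite{DKMVZ,KM} and its $\bar\partial$ extension \cite{MM}, which construct local solutions at the edges. The third aims at the local limit alone \cite{PS,Lub09,LL08,ELS}. Within it, the short arguments of Refs.~\cite{Lub09,LL08} rest on separate asymptotics of $K_n(x,x)$, and Ref.~\cite{ELS} works at a fixed point of a fixed measure. These arguments do not give the kernel at large separations.

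Our purpose is to prove the whole result directly, by comparing two explicit functions. The first is the expected asymptotic form $\phi_0$ of $\psi_n$. By Cauchy's formula it is \emph{exactly} orthogonal to all weighted polynomials of degree less than $n$. The second is a weighted polynomial of degree $n$ whose zeros in the bulk are those of $\phi_0$. We show that the two are close, and orthogonal projection then forces $\psi_n$ to be close to both. A bounded number of zeros is moved to the band edges, after which a very crude estimate suffices there. No Bernstein--Szeg\H o formulas, restricted-range inequalities, prior bounds on Christoffel functions or edge asymptotics are used.

Several ingredients are borrowed. Lemma~\ref{L:exact} is a form of Rakhmanov's projection identity \cite{Rak93,Lub00}. The representation of the density as a mixture of arcsine laws is known \cite{Rak84,BR}, as is the idea of placing zeros by dividing a measure into equal masses \cite{Rak84,Totik}. The self-improving bound in Section~\ref{S:wave} is in the style of Bernstein and Korous \cite{Szego}. The simplification comes from using the trial polynomial, damped at the edges, as a direct approximation to $\psi_n$, phase included. We prove each ingredient in the form needed.

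Section~\ref{S:poly} states the theorem and finds the wave functions, with one integral left to the Appendix. Section~\ref{S:kernel} completes the proof. Sections~\ref{S:one} and~\ref{S:two} derive the Green's functions. Section~\ref{S:Erdos} treats the Erd\H os-type potentials with $T(0+)\le1$, Section~\ref{S:hard} treats the hard edge, and Section~\ref{S:end} concludes.

\section{Confinement potentials and asymptotics of the wave functions}\label{S:poly}

\subsection{Assumptions and main result}

Throughout, $V$ is even and continuous, $V(0)=0$, and $V$ is twice continuously differentiable with $V'>0$ on $(0,\infty)$. Put $T(x)=1+xV''(x)/V'(x)$. Until Section~\ref{S:Erdos} we assume that, for some $A>1$ and $B\ge1$,
\begin{equation}\label{H}
T(x)\ge A,\qquad T(x)\le B\,T(y)\qquad(0<x\le y),
\end{equation}
and we set $\gamma=\min(A-1,\frac12)$. The Freud-type potentials of Ref.~\cite{FKY} have $A\le T\le B$ and so satisfy \eqref{H}. For the Erd\H os-type potentials, $T$ increases from $T(0+)>0$ to infinity, so \eqref{H} holds when $T(0+)>1$. We shall not need the other conditions of Ref.~\cite{FKY}, which concern $V'''$ and the growth of $T$.

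The band edge $a_n$ is defined by $M(a_n)=n$, where
\begin{equation}\label{MRS}
M(a)=\frac2\pi\int_0^a\frac{xV'(x)\,dx}{\sqrt{a^2-x^2}}
=\frac2\pi\int_0^{\pi/2}a\sin\varphi\;V'(a\sin\varphi)\,d\varphi
\end{equation}
increases from $0$ to $\infty$. \emph{From now on energies are measured in units of $a_n$.} The potential becomes $Q(x)=V(a_nx)$, and $\psi_j$, $\kappa_j$, $K_n$ refer to the weight $e^{-2Q}$. The original kernel is $a_n^{-1}K_n(x/a_n,y/a_n)$.

Let $m(a)=a_nM'(a_na)$, so that $\int_0^1m=n$. Let $\lambda_a$ be the arcsine probability law on $[-a,a]$. The mean-field measure and its density are
\begin{equation}\label{omega}
\mu=\int_0^1\lambda_a\,m(a)\,da,\qquad
\omega(x)=\frac1\pi\int_{|x|}^1\frac{m(a)\,da}{\sqrt{a^2-x^2}} .
\end{equation}
Section~\ref{S:one} identifies $\omega$ with the density of Ref.~\cite{FKY}. For $x=\cos\theta$, $0<\theta<\pi$, and $j=0,1$, put
\begin{equation}\label{phi}
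\Phi(x)=\pi\mu([x,1])+\frac\theta2-\frac\pi4,\qquad
\phi_j(x)=\sqrt{\frac2{\pi\sin\theta}}\,\cos\bigl(\Phi(x)-j\theta\bigr).
\end{equation}
Set $\phi_j=0$ outside $(-1,1)$, and define
\begin{equation}\label{S}
S(x,y)=S_x(y)=\frac{\phi_0(x)\phi_1(y)-\phi_1(x)\phi_0(y)}{2(x-y)} .
\end{equation}
This is the kernel found in Ref.~\cite{FKY}. Norms and scalar products are those of $L^2(\mathbb R)$.

\begin{theorem}\label{T:main}
Assume \eqref{H}, fix $0<r<1$, and let $\delta=\gamma/100$. The following hold as $n\to\infty$, uniformly for $|x|,|y|\le r$.

\emph{(i) Wave functions.} For $j=0,1$, both $\|\psi_{n-j}-\phi_j\|$ and $\psi_{n-j}(x)-\phi_j(x)$ are $O(n^{-\delta})$.

\emph{(ii) Kernel at all separations.}
\[
K_n(x,y)=S(x,y)+O\bigl(n^{-\delta}\min\{n,|x-y|^{-1}\}\bigr).
\]

\emph{(iii) Local universality.} For bounded real $s,t$,
\[
\frac1{\omega(x)}K_n\Bigl(x+\frac s{\omega(x)},x+\frac t{\omega(x)}\Bigr)
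=\frac{\sin\pi(s-t)}{\pi(s-t)}+O(n^{-\delta}).
\]
In particular, the level density is $K_n(x,x)=\omega(x)[1+O(n^{-\delta})]$.

\emph{(iv) Global universality.} Put
\[
\Gamma(x,y)=\frac{1-xy}{2\pi^2\sqrt{1-x^2}\sqrt{1-y^2}} .
\]
The average of $K_n^2$ over a square in $[-r,r]^2$ that contains $(x,y)$ and has side $w\le|x-y|/4$ is
\[
\frac{\Gamma(x,y)}{(x-y)^2}\Bigl[1+O\Bigl(n^{-\delta}+\frac1{nw}+\frac w{|x-y|}\Bigr)\Bigr].
\]
Also, for every bounded measurable function $H$ on $\mathbb R^2$,
\[
\iint_{\mathbb R^2}H\,(x-y)^2K_n^2\,dx\,dy\longrightarrow\iint_{[-1,1]^2}H\,\Gamma\,dx\,dy .
\]
\end{theorem}

The pointwise statements cannot extend to $r=1$, since $\phi_j$ is unbounded at the edges. In the proof $n$ is large, and $C,c>0$ depend only on $A$, $B$ and the radii $r,r',\ldots<1$ in use. ``In the bulk'' means on any fixed interval $[-r,r]$ with $r<1$.

\subsection{The mean-field density}

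By \eqref{H}, $V'(x)/x^\gamma$ increases. Hence $(xV')'=TV'$ satisfies $(TV')(x)\le B(x/y)^\gamma(TV')(y)$ for $x\le y$. Differentiating \eqref{MRS}, we get $m(a)\le B(a/a')^\gamma m(a')$ for $a\le a'$. Together with $\int_0^1m=n$, this gives
\begin{equation}\label{m}
m(a)\le\frac{Cna^\gamma}{1-a}\quad\text{and}\quad
\int_a^1m\ge cn(1-a)\quad(a<1),\qquad
m(a)\ge cn\quad(a\ge1).
\end{equation}
For the first bound, average over $a'\in[\frac{1+a}2,1]$. For the other two, note that each value of $m$ is at most $B$ times any later value.

Abel's inversion of \eqref{MRS} reads
\begin{equation}\label{Abel}
Q(x)=\int_0^{|x|}\arcosh(|x|/a)\,m(a)\,da .
\end{equation}
To check it, integrate by parts, insert \eqref{MRS}, and use
$\int_t^x a^{-1}[(a^2-t^2)(x^2-a^2)]^{-1/2}da=\pi/(2tx)$.
The rest of the proof of Theorem~\ref{T:main} uses the potential only through \eqref{m} and \eqref{Abel}. We write $U^\nu(z)=\int\ln|z-t|\,d\nu(t)$.

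\begin{lemma}\label{L:mu}
There is a constant $\ell$ such that $U^\mu=Q+\ell$ on $[-1,1]$ and
\begin{equation}\label{outside}
U^\mu(x)\le Q(x)+\ell-cn\,(|x|-1-\ln|x|)\qquad(|x|\ge1).
\end{equation}
For $0<d\le1$ and $|x|,|y|\le1-d$,
\begin{equation}\label{holder}
cnd\le\omega(x)\le Cnd^{-2},\qquad|\omega(x)-\omega(y)|\le Cnd^{-2}|x-y|^\gamma .
\end{equation}
\end{lemma}

\begin{proof}
The arcsine law has $U^{\lambda_a}(z)=\ln\frac12|z+\sqrt{z^2-a^2}|$. On the real axis this is $\ln(a/2)$, plus $\arcosh(|x|/a)$ when $|x|>a$. Take $\ell=\int_0^1\ln(a/2)\,m(a)\,da$. By \eqref{Abel}, $Q+\ell-U^\mu$ vanishes on $[-1,1]$. Elsewhere it equals
\[
\int_1^{|x|}\arcosh(|x|/a)\,m(a)\,da\ge cn\int_1^{|x|}\ln(|x|/a)\,da ,
\]
which is \eqref{outside}.

The lower bound in \eqref{holder} follows from $\pi\omega(x)\ge\int_{|x|}^1m$. For the other bounds, split the integral \eqref{omega} at $a=1-d/2$. Above this point, $(a^2-x^2)^{-1/2}$ and its $x$-derivative are $O(d^{-3/2})$, and $m$ has mass at most $n$. Below it, $m(a)\le Cnd^{-1}a^\gamma$. For $0\le x\le y<a$ we have
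\[
\frac{a^\gamma}{\sqrt{a^2-y^2}}\le(a-y)^{\gamma-1},\qquad
0\le1-\sqrt{\frac{a^2-y^2}{a^2-x^2}}\le\frac{y-x}{a-x}.
\]
So the lower part contributes $O(n/d)$ to $\omega$. Its contribution to $|\omega(x)-\omega(y)|$ is at most $Cn/d$ times
\[
\int_x^y(a-x)^{\gamma-1}da+\int_y^\infty(a-y)^{\gamma-1}\frac{y-x}{a-x}\,da=C(y-x)^\gamma .\qedhere
\]
\end{proof}

For $x,y$ in the bulk, the angles $\theta(x)$ and $\theta(y)$ differ by $O(|x-y|)$. The identity
$\cos\alpha\cos(\beta-\theta)-\cos(\alpha-\theta)\cos\beta=\sin\theta\,\sin(\beta-\alpha)$
therefore turns \eqref{S} into
\begin{equation}\label{sine}
S(x,y)=\frac{\sin\bigl(\pi\int_y^x\omega\bigr)}{\pi(x-y)}+O(1).
\end{equation}
Since $\|\phi_j\|^2\le2$, it follows that in the bulk
\begin{equation}\label{Sbound}
|S(x,y)|\le C\min\{n,|x-y|^{-1}\},\qquad\|S_x\|^2\le Cn .
\end{equation}

\subsection{An exact identity}

Let $\W_n$ be the space of functions $u=pe^{-Q}$, where $p=\sum p_ix^i$ is a real polynomial of degree at most $n$. Let $\Pi$ be the orthogonal projection onto $\W_{n-1}$. Its kernel is $K_n$.

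\begin{lemma}\label{L:exact}
For $j=0,1$ and $u=pe^{-Q}\in\W_{n-j}$,
\begin{equation}\label{dual}
\langle u,\phi_j\rangle=2^j\sqrt\pi\,e^\ell\,p_{n-j}.
\end{equation}
In particular $\Pi\phi_0=0$. For $u\in\W_n$ and $|x|<1$,
\begin{equation}\label{repro}
u(x)=\langle u,S_x\rangle+\langle u,\phi_0\rangle\,\phi_0(x).
\end{equation}
\end{lemma}

\begin{proof}
The signed measure $\nu_j=\mu+(\frac12-j)\lambda_1+\frac14(\delta_1+\delta_{-1})$ has integer mass $n+1-j$. Hence $F_j(z)=\exp[-\int\ln(z-t)\,d\nu_j(t)]$ is analytic off $[-1,1]$. It behaves as $z^{-(n+1-j)}$ at infinity and is $O(|z^2-1|^{-1/4})$ near $\pm1$. By Lemma~\ref{L:mu},
\[
F_j(x\pm i0)=\mp i\,2^{1/2-j}e^{-\ell-Q(x)}(\sin\theta)^{-1/2}e^{\mp i(\Phi-j\theta)} .
\]
For $u=pe^{-Q}\in\W_n$ the function $pF_j-jp_n$ vanishes at infinity, so Cauchy's formula gives
\[
\int\frac{u(y)\phi_j(y)}{z-y}\,dy=2^j\sqrt\pi\,e^\ell\,\bigl[p(z)F_j(z)-jp_n\bigr].
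\]
The terms of order $1/z$ give \eqref{dual}. The real part at $z=x+i0$ gives
\[
\PV\int\frac{u(y)\phi_j(y)}{x-y}\,dy
=-\sqrt{\frac{2\pi}{\sin\theta}}\;u(x)\sin(\Phi-j\theta)-2j\langle u,\phi_0\rangle ,
\]
where $\mathcal P$ denotes the principal value. Insert these two integrals in $\langle u,S_x\rangle$. Since $\sin\Phi\cos(\Phi-\theta)-\cos\Phi\sin(\Phi-\theta)=\sin\theta$, the result is \eqref{repro}.
\end{proof}

From \eqref{repro} and \eqref{Sbound} we obtain, for $x$ in the bulk,
\begin{equation}\label{nik}
|u(x)|\le C\sqrt n\,\|u\|\qquad(u\in\W_n).
\end{equation}

\subsection{A trial polynomial}

Put $\eta=n^{-\gamma/20}$ and $\varepsilon=\eta^{1/4}=n^{-\gamma/80}$.

\begin{lemma}\label{L:trial}
There is a monic polynomial $p$ of degree $n$ such that $f_0=\pi^{-1/2}e^{-\ell}pe^{-Q}$ satisfies $f_0-\phi_0=O(\varepsilon)$, both in norm and uniformly in the bulk.
\end{lemma}

\begin{proof}
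\emph{Construction.} Let $k=\lceil60/\gamma\rceil$. Fix a smooth probability density $\rho_0$ supported in $[1,2]$, and put $\rho(t)=\eta^{-1}\rho_0((1-|t|)/\eta)$. We remove mass $k$ near each edge by setting
\[
\tau=\mu+\tfrac12\lambda_1-k\rho(t)\,dt,\qquad N(x)=\tau([x,1])-\tfrac14 .
\]
On the support of $\rho$ we have $\omega\ge cn\eta$, while $k\rho=O(1/\eta)$. So $\tau$ has a density $v\ge\omega/2>0$. Thus $N$ decreases on $[-1,1]$ from $n-2k+\frac14$ to $-\frac14$, and $\cos\pi N$ has exactly $n-2k$ zeros $x_i$. Take
\[
q(x)=\prod_i(x-x_i),\qquad p(x)=(x^2-1)^k\,q(x).
\]

Let $\saw(u)=u-\lfloor u+\frac12\rfloor$. The signed measure $\sum_i\delta_{x_i}-\tau+\frac14(\delta_1+\delta_{-1})$ has total mass zero. For almost every $t\in(-1,1)$, its mass to the right of $t$ is $-\saw N(t)$. Integration by parts therefore gives
\begin{equation}\label{logq}
\ln|q(z)|=U^\tau(z)-\tfrac14\ln|z^2-1|+I(z),\qquad
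I(z)=\operatorname{Re}\int_{-1}^1\frac{\saw N(t)}{z-t}\,dt .
\end{equation}
At points of $(-1,1)$ other than the $x_i$, the integral is a principal value.

Moving mass to the edges produces the factor $D^k$, where
\[
D(x)=|1-x^2|\,e^{-U^\rho(x)}=g\Bigl(\frac{1-x}\eta\Bigr)g\Bigl(\frac{1+x}\eta\Bigr),\qquad
g(y)=|y|\,e^{-U^{\rho_0}(y)} .
\]
The function $g$ does not depend on $n$. It satisfies $g(y)\le C\min\{1,|y|\}$ and $g(y)=1+O(1/|y|)$.

\emph{The region $|x|\le1-\eta^2$.} Here $N$ is nearly linear over many periods of the sawtooth. The Appendix shows that, as a result,
\begin{equation}\label{I}
I(x)=\ln|2\cos\pi N(x)|+O(\eta).
\end{equation}
Now $q$ has the sign of $\cos\pi N$, and $U^\tau=Q+\ell-\frac12\ln2-kU^\rho$ on $[-1,1]$. Hence
\[
f_0(x)=\sqrt{2/\pi}\,(1-x^2)^{-1/4}\,D(x)^k\cos\bigl(\pi N(x)+\pi k\bigr)\,e^{O(\eta)} .
\]
For $|x|\le1-2\eta$ we have $\pi N+\pi k=\Phi$. Throughout the region, therefore,
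\[
|f_0(x)-\phi_0(x)|\le C(1-x^2)^{-1/4}\min\Bigl\{1,\frac\eta{1-x^2}\Bigr\}.
\]
This is $O(\eta)$ in the bulk and $O(\eta^{1/4})$ in norm.

\emph{The region $|x|>1-\eta^2$.} The norm of $\phi_0$ here is $O(\eta^{1/2})$, so it remains to bound $f_0$. Put $z=x+in^{-2}$. Then
\[
|q(x)|\le|q(z)|,\qquad|z^2-1|\ge n^{-2},\qquad
I(z)\le\frac12\int_{-1}^1\frac{dt}{|z-t|}\le2\ln n+C .
\]
The $y$-derivative of $U^{\lambda_a}(x+iy)$ lies between $0$ and $|(x+iy)^2-a^2|^{-1/2}\le Cy^{-1/2}$. Since $\tau\le\mu+\frac12\lambda_1$, which is a mixture of arcsine laws of mass $n+\frac12$, we get $U^\tau(z)\le U^\tau(x)+C$. Thus \eqref{logq} yields
\[
|f_0(x)|\le Cn^{5/2}\,|x|^{1/2}\,D(x)^k\,e^{U^\mu(x)-Q(x)-\ell}.
\]
Within distance $\eta^2$ of $\pm1$ we have $D^k\le C\eta^k\le Cn^{-3}$, and the exponential is at most $1$. For $|x|\ge1+\eta^2$, the exponential is at most $\exp(-cn\eta^4|x|)$ by \eqref{outside}, and $n\eta^4\ge n^{9/10}$. So $f_0$ has norm $O(n^{-1/2})$ in this region.
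\end{proof}

We also need to pass from $n$ to $n-1$. Let $\alpha=a_{n-1}/a_n$. Then $\int_\alpha^1m=1$, so $1-\alpha=O(1/n)$ by \eqref{m}. In our units, the function $\phi_0$ belonging to $n-1$ is $\sqrt{2/\pi}\,(\alpha^2-x^2)^{-1/4}\cos\tilde\Phi$ on $|x|<\alpha$, where
\begin{equation}\label{shift}
\Phi-\tilde\Phi=\int_\alpha^1\arccos\frac xa\;m(a)\,da+\frac12\Bigl(\theta-\arccos\frac x\alpha\Bigr)=\theta+O(n^{-1/2}).
\end{equation}
This function differs from $\phi_1$ by $O(n^{-1/4})$, in norm and in the bulk. Lemma~\ref{L:trial} for $n-1$ therefore supplies $f_1\in\W_{n-1}$ with $f_1-\phi_1=O(\varepsilon)$ in both senses.

\subsection{The wave functions}\label{S:wave}

We now prove part (i) of Theorem~\ref{T:main}. Since $f_0$ has a positive leading coefficient, $(1-\Pi)f_0=\beta\psi_n$ with $\beta>0$. Also $(1-\Pi)\phi_0=\phi_0$, so
\[
\|\beta\psi_n-\phi_0\|\le\|f_0-\phi_0\|=O(\varepsilon).
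\]
Equation \eqref{dual} gives $\langle f_0,\phi_0\rangle=1$. Hence $\|\phi_0\|$ and $\beta$ are both $1+O(\varepsilon)$, and
\begin{equation}\label{L2}
\|\psi_n-\phi_0\|=O(\varepsilon).
\end{equation}

For the pointwise statement, let $L_x$ be given by \eqref{S} with $f_0,f_1$ in place of $\phi_0,\phi_1$. Its numerator lies in $\W_n$ and vanishes at $y=x$, so $L_x\in\W_{n-1}$. Put $E_x=S_x-L_x$, and let $|x|\le r<r'<1$. On $|y|>r'$ the function $E_x$ has norm $O(\varepsilon)$. On $|y|\le r'$ we have
\[
|E_x(y)|\le\frac{C\varepsilon}{|x-y|},\qquad|E_x(y)|\le Cn+C\sqrt n\,\|E_x\| .
\]
The second bound comes from \eqref{Sbound} and from \eqref{nik} applied to $L_x$. Use it for $|x-y|<\varepsilon/n$, and use the first bound elsewhere. This gives $\|E_x\|^2\le C\varepsilon n+C\varepsilon\|E_x\|^2$, and consequently
\begin{equation}\label{E}
\|E_x\|^2\le C\varepsilon n,\qquad\int_{-r'}^{r'}|E_x(y)|\,dy\le C\varepsilon\ln n .
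\end{equation}

Write $X(r)=\sup_{|x|\le r}|\psi_n(x)|$. Since $\psi_n$ is orthogonal to $L_x$, Eqs.~\eqref{repro}, \eqref{L2} and \eqref{E} give
\begin{equation}\label{boot}
|\psi_n(x)-\phi_0(x)|\le|\langle\psi_n,E_x\rangle|+C\varepsilon\le C\varepsilon\ln n\,\bigl[1+X(r')\bigr].
\end{equation}
In particular $X(r)\le C+Cn^{-\delta}X(r')$. Iterate this $\lceil1/(2\delta)\rceil$ times along a fixed chain $r<r'<r''<\dots<1$, and finish with the bound $X\le C\sqrt n$ from \eqref{nik}. It follows that $X(r)\le C$ for every $r<1$. Now \eqref{boot} proves (i) for $j=0$. The case $j=1$ follows from the result for $n-1$ and \eqref{shift}.

\section{Two-point kernel and universality of level correlations}\label{S:kernel}

\emph{Proof of (ii).} By \eqref{dual} and part (i),
\begin{equation}\label{ratio}
\frac{\kappa_{n-1}}{\kappa_n}=\frac{\langle\psi_{n-1},\phi_1\rangle}{2\langle\psi_n,\phi_0\rangle}=\frac12+O(n^{-\delta}).
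\end{equation}
Substituting this and (i) in \eqref{CD} proves (ii) for $|x-y|\ge1/n$.

Now let $|x-y|<1/n$. Equation \eqref{repro} shows that $\Pi S_x=K_n(x,\cdot)$. Moreover $\|(1-\Pi)S_x\|\le\|E_x\|$. Hence, by \eqref{E},
\[
K_n(x,y)=\langle\Pi S_x,\Pi S_y\rangle=\langle S_x,S_y\rangle+O(\varepsilon n).
\]
To evaluate the last scalar product, freeze the density at $x$ and put
\[
\sigma_y(t)=\frac{\sin[\pi\omega(x)(y-t)]}{\pi(y-t)} .
\]
By \eqref{sine} and \eqref{holder},
\[
|S_y(t)-\sigma_y(t)|\le C\min\bigl\{n(|t-y|+1/n)^\gamma,\ |t-y|^{-1}\bigr\}\qquad(|t|\le r').
\]
Both functions have norm $O(1)$ on $|t|>r'$. Splitting the integral at $|t-y|=n^{\gamma/2-1}$, we find $\|S_y-\sigma_y\|^2\le Cn^{1-\gamma/2}$. The same holds with $y=x$. Plancherel's theorem gives $\langle\sigma_x,\sigma_y\rangle=\sigma_x(y)$, and $\sigma_x(y)=S(x,y)+O(n^{1-\gamma})$. Thus $\langle S_x,S_y\rangle=S(x,y)+O(n^{1-\gamma/4})$, and (ii) follows.

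\emph{Proof of (iii).} By \eqref{holder}, the integral of $\omega$ between the two arguments of the kernel is $(s-t)[1+O(n^{-\gamma})]$. Now apply (ii) and \eqref{sine}.

\emph{Proof of (iv).} For $j,l\in\{0,1\}$,
\begin{equation}\label{products}
\phi_j\phi_l=\frac{\cos(j-l)\theta+\cos\bigl(2\Phi-(j+l)\theta\bigr)}{\pi\sin\theta}.
\end{equation}
The second cosine carries the rapid factor $\exp(\pm2\pi i\mu([x,1]))$. Over an interval of $\mu$-mass one, the integral of this factor against $\omega\,dx$ vanishes. In the bulk such an interval has length $O(1/n)$, and $\omega$ is constant on it up to a factor $1+O(n^{-\gamma})$. So the mean of the rapid factor over a window of length $w$ is $O(n^{-\gamma}+1/(nw))$.

Expand $(x-y)^2S^2$ by means of \eqref{products}. The terms without rapid factors add up to
\[
\frac14\,\frac{2-2xy}{\pi^2\sqrt{1-x^2}\sqrt{1-y^2}}=\Gamma(x,y).
\]
By (ii), $(x-y)^2(K_n^2-S^2)=O(n^{-\delta})$ in the bulk. Across the square, $(x-y)^{-2}$ changes by a factor $1+O(w/|x-y|)$, and the other slow factors change by $O(w)$. This proves the first assertion.

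For the second, (i) and \eqref{ratio} show that $(x-y)(K_n-S)\to0$ in $L^2(\mathbb R^2)$, so we may replace $K_n$ by $S$. Each oscillating term is then a fixed integrable function times a bounded factor whose integral over every rectangle tends to zero. Approximating that function by step functions shows that the term does not contribute in the limit. Theorem~\ref{T:main} is proved. \qed

\section{Level density and the one-point Green's function}\label{S:one}

The Cauchy transform of $\mu$ is $G_0(z)=\int_0^1m(a)(z^2-a^2)^{-1/2}da$. It is bounded, because $m(a)\le Bm(1)a^\gamma$ on $[0,1]$. By \eqref{Abel} and \eqref{omega}, its boundary values are $G_0(x\pm i0)=Q'(x)\mp i\pi\omega(x)$. Cauchy's formula for $G_0(z)/\sqrt{z^2-1}$ therefore gives
\[
G_0(z)=\frac{\sqrt{z^2-1}}\pi\int_{-1}^1\frac{Q'(t)\,dt}{(z-t)\sqrt{1-t^2}} .
\]
Taking the imaginary part, we recover the density in the form given in Ref.~\cite{FKY}:
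\begin{equation}
\omega(x)=\frac2{\pi^2}\,\PV\int_0^1\frac{tQ'(t)}{t^2-x^2}\,\frac{\sqrt{1-x^2}}{\sqrt{1-t^2}}\,dt .
\end{equation}

The exact Green's function $G(z)=\int K_n(t,t)(z-t)^{-1}dt$ satisfies
\begin{equation}\label{G1}
G(x\pm i0)=Q'(x)\mp i\pi\omega(x)+o(n)
\end{equation}
in the bulk. To see this, put $e(t)=K_n(t,t)-\omega(t)$, which is $O(n^{1-\delta})$ in the bulk. Both densities have mass $n$, and $\mu(|t|>r)\le Cn\sqrt{1-r}$ with an absolute constant. Hence $\int|e|=o(n)$, and the region $|t|>r'$ contributes $o(n)$ to $G-G_0$.

In the bulk, $Q'=O(n)$ by \eqref{m} and \eqref{Abel}. Markov's polynomial inequality on intervals of length $1/n$ then bounds the derivative of $K_n(t,t)$ by $Cn^4$. So $|e(t)-e(x)|\le C\min\{n^{1-\delta},n^4|t-x|^\gamma\}$, and the region $|t|\le r'$ contributes $O(n^{1-\delta}\ln n)$. This proves \eqref{G1}.

\section{The connected two-point Green's function}\label{S:two}

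For nonreal $z,z'$, the covariance of the traces of the two resolvents is
\begin{equation}\label{G2}
G_c(z,z')=\frac12\iint\frac{(x-y)^2K_n(x,y)^2\,dx\,dy}{(z-x)(z-y)(z'-x)(z'-y)} .
\end{equation}
For fixed $z,z'$, part (iv) gives the limit $\frac14(J_0^2-J_1^2)$, where $J_l=\int x^l[(z-x)(z'-x)]^{-1}d\lambda_1(x)$. By partial fractions,
\begin{equation}\label{G2global}
G_c(z,z')\longrightarrow\frac1{2(z-z')^2}\left[\frac{zz'-1}{\sqrt{z^2-1}\,\sqrt{z'^2-1}}-1\right].
\end{equation}

For the local regime, take $x_0$ in the bulk and put $z=x_0+s/\omega(x_0)$, $z'=x_0+t/\omega(x_0)$, with fixed nonreal $s,t$. By \eqref{CD}, the numerator in \eqref{G2} is at most $C\Psi(x)\Psi(y)$, where $\Psi=\psi_n^2+\psi_{n-1}^2$. This function is bounded in the bulk and has integral $2$. So the points outside a bulk square around $(x_0,x_0)$ contribute only $O(n)$. Inside the square, (iii) and dominated convergence apply. We obtain
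\begin{equation}\label{G2local}
\frac{G_c(z,z')}{\omega(x_0)^2}\longrightarrow
\frac1{2\pi^2}\iint\frac{\sin^2\pi(u-v)\,du\,dv}{(s-u)(s-v)(t-u)(t-v)}
=\frac{e^{2\pi i(s-t)}-1}{(s-t)^2}
\end{equation}
for $\operatorname{Im}s>0>\operatorname{Im}t$, by residues. The integral vanishes when $s$ and $t$ lie in the same half-plane. The smoothed and local formulas of Ref.~\cite{FKY} are the boundary values of the limits \eqref{G2global} and \eqref{G2local}.

\section{The remaining Erd\H os-type potentials}\label{S:Erdos}

Suppose now that $T$ increases to infinity and that $t_0=T(0+)\in(0,1]$. The density formula can then fail at the origin. For example, $V=e^{|x|}-1$ gives $\omega(0)=\infty$, although $K_n(0,0)$ is finite. To repair this, put $a_*=n^{-1/2}$. Let $\hat m$ be obtained from $m$ by replacing it on $[0,a_*]$ with the multiple of $a$ that has the same integral. This changes neither $\omega(x)$ nor $\Phi(x)$ for $|x|\ge a_*$.

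\begin{theorem}\label{T:erdos}
For these potentials, Theorem~\ref{T:main} holds with $\gamma=t_0/2$, with $\hat m$ in place of $m$ in \eqref{omega}, and with constants depending on $V$.
\end{theorem}

\begin{proof}
The function $\ln(xV')$ is convex in $\ln x$, with slope $T$. By \eqref{MRS} and H\"older's inequality, $\ln M$ is convex in $\ln a$. Its slope $aM'/M$ is a weighted mean of $T$, so it is at least $t_0$. The slope tends to infinity, because $M(a)\ge\frac a3V'(\frac a2)$ outgrows every power. Consequently $a_n=n^{o(1)}$, and there is an $R$ such that $M'(a)\le Ca^{t_0-1}$ for $a\le R$, while $M/a^2$ and $M'/a$ increase for $a\ge R$.

These monotonicity properties give \eqref{m} for $a\ge R/a_n$, and the middle bound extends to smaller $a$ by positivity. For $a_*\le a\le R/a_n$ we have $m(a)\le Ca_n^{t_0}a^{t_0-1}\le Cna^\gamma$. The mass on $[0,a_*]$ is $O(n^{-t_0/3})$, so $\hat m(a)\le Cna$ there. Thus $\hat m$ satisfies \eqref{m}. Lemmas~\ref{L:mu}--\ref{L:trial} therefore hold for the potential $\hat Q$ defined from $\hat m$ by \eqref{Abel}.

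Read $\arcosh$ as zero on $[0,1]$. For $a\le a_*$, the difference $\arcosh(|x|/a)-\arcosh(|x|/a_*)$ lies between $0$ and $\ln(2a_*/a)$. Since $m$ and $\hat m$ have equal mass on $[0,a_*]$,
\[
\sup_{\mathbb R}|Q-\hat Q|\le\int_0^{a_*}\ln(2a_*/a)\,(m+\hat m)\,da=O(n^{-t_0/3}).
\]
Hence $\chi=e^{Q-\hat Q}=1+O(\varepsilon)$ on the whole axis. The phases in \eqref{shift} also change by only $O(n^{-t_0/3})$.

If $u$ is a weighted polynomial for $Q$, then $\chi u$ is one for $\hat Q$. So Lemma~\ref{L:trial} holds for $Q$ with $f_0/\chi$, Eq.~\eqref{dual} holds with $\chi\phi_j$, and \eqref{repro} becomes
\[
\chi(x)u(x)=\langle u,\chi S_x\rangle+\langle u,\chi\phi_0\rangle\,\phi_0(x).
\]
Now repeat Sections~\ref{S:wave} and~\ref{S:kernel}, using $\chi\phi_j$ and $\chi S_x/\chi(x)$ in the scalar products and projections, and in the definition of $E_x$. The factors $1+O(\varepsilon)$ fall within the error terms already present.
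\end{proof}

\section{Matrix models with a hard edge}\label{S:hard}

The ensembles on $x\ge0$ considered in Ref.~\cite{FKY} have the potential $V(\sqrt x)+\frac14\ln x$. Let $V$ be as in Theorem~\ref{T:main} or~\ref{T:erdos}, and measure energies in units of $a_{2n}^2$. The wave functions are then $x^{-1/4}\psi_{2j}(\sqrt x)$. With $\xi=\sqrt x$ and $\zeta=\sqrt y$, the kernel is exactly
\begin{equation}\label{fold}
K_n^+(x,y)=\frac{K_{2n}(\xi,\zeta)+K_{2n}(\xi,-\zeta)}{2\sqrt{\xi\zeta}} .
\end{equation}
Let $\phi_j$ and $\omega$ refer to matrix size $2n$, so that $\phi_0$ is even and $\phi_1$ is odd. For $x,y$ in a compact subset of $(0,1)$, part (ii) gives
\begin{equation}\label{hard}
K_n^+(x,y)=\frac{\zeta\,\phi_0(\xi)\phi_1(\zeta)-\xi\,\phi_1(\xi)\phi_0(\zeta)}{2\sqrt{\xi\zeta}\,(x-y)}
+O\bigl(n^{-\delta}\min\{n,|x-y|^{-1}\}\bigr).
\end{equation}
The second term in \eqref{fold} is $O(1)$ there. Hence (iii) holds for $K_n^+$, with the level density $\omega(\sqrt x)/(2\sqrt x)$. Finally, square \eqref{hard} and average by means of \eqref{products}. With the same relative error as in (iv), we get
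\begin{equation}
\overline{K_n^+(x,y)^2}\simeq\frac1{2\pi^2}\,
\frac{(x+y)/2-xy}{(x-y)^2\sqrt{xy}\,\sqrt{1-x}\,\sqrt{1-y}} .
\end{equation}

\section{Conclusion}\label{S:end}

For the even Freud-type and Erd\H os-type potentials of Ref.~\cite{FKY}, the bulk kernel at all separations follows from two facts. The function $\phi_0$ has exactly the orthogonality of $\psi_n$, and an explicit weighted polynomial lies close to $\phi_0$. Local and global universality are then read off from the same formula. The potential enters only through the three bounds \eqref{m}, so no third derivative and no upper limit on its growth are needed. The exponent $\delta$ has not been optimized, and the argument does not describe the local statistics at the edges.

\section*{Appendix: The sawtooth integral}

We prove \eqref{I}. Let $|x|\le1-\eta^2$, with $x$ different from the $x_i$. Put $J=[-1+\eta^3,1-\eta^3]$ and $h=n^{-1/2}$. Recall that $v=-N'\ge\omega/2$. On $J$ the derivative of $v-\omega$ is $O(\eta^{-9/2})$. So \eqref{holder} with $d=\eta^3$ gives
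\begin{equation}\label{v}
\Delta:=\frac1{\min_Jv}\le\frac C{n\eta^3},\qquad
\Bigl|\frac{v(t)}{v(t')}-1\Bigr|\le C\eta^{-9}|t-t'|^\gamma\quad(t,t'\in J).\tag{A1}
\end{equation}
We split the integral $I(x)$ into three parts.

\emph{The part $t\notin J$.} This set has length $2\eta^3$ and lies at distance at least $\eta^2/2$ from $x$. It contributes $O(\eta)$.

\emph{The part $t\in J$, $|t-x|>h$.} Cut each of these two intervals into cells of $\tau$-mass one and at most one piece of smaller mass. All pieces have length at most $\Delta$, and the incomplete ones contribute $O(\Delta/h)$. On a complete cell, $\int\saw N(t)\,v(t)\,dt=0$. Choosing a point $t'$ in the cell, we may therefore replace $1/(x-t)$ by
\[
\frac1{x-t}-\frac{v(t)}{v(t')(x-t')}=\frac{O(\eta^{-9}\Delta^\gamma+\Delta/h)}{|x-t|}.
\]
The total is $O\bigl((\eta^{-9}\Delta^\gamma+\Delta/h)\ln n\bigr)$. This is $O(\eta)$, because $\Delta\le Cn^{-9/10}$ and $\eta=n^{-\gamma/20}$.

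\emph{The part $|t-x|\le h$.} By the mean value theorem and \eqref{v},
\[
\frac1{x-t}=\frac{v(t)}{N(t)-N(x)}+O\bigl(\eta^{-9}|x-t|^{\gamma-1}\bigr).
\]
The error integrates to $O(\eta^{-9}h^\gamma)=O(\eta)$. In the main term, substitute $u=N(t)-N(x)$. The principal value is preserved, since $N$ is continuously differentiable and $N'(x)\neq0$. The range of $u$ contains $[-h/\Delta,h/\Delta]$. The sawtooth has a bounded primitive, so extending the range to the whole axis costs $O(\Delta/h)$. What remains is
\begin{equation}
\PV\int_{-\infty}^\infty\frac{\saw(N(x)+u)}u\,du=\ln|2\cos\pi N(x)| .\tag{A2}
\end{equation}
This is the classical conjugate-function relation for $\ln(1+e^{2\pi iu})$, which is analytic in the upper half-plane, vanishes at $i\infty$, and has boundary values $\ln|2\cos\pi u|+i\pi\saw(u)$. Adding the three parts proves \eqref{I}. \qed

\end{document}
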